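\documentclass[12pt,onecolumn,journal,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{Def}{Definition}
\newtheorem{assum}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{\operatorname{TV}}

\begin{document}

\title{Universal Waveform Selection in Noisy Context-Tree Scenes: A Sharp Library-Size Threshold under Bounded Steering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Context-tree weighting (CTW) predicts an unknown tree source with $L$ contexts at a total cost of order $L\log T$, however deep the tree is. We ask whether a radar that learns to select waveforms can be equally economical. The radar chooses among $W$ waveforms during one uninterrupted run of $T$ steps, and each measurement has conditional min-entropy at least $H>0$. The answer is governed by $\kappa=(\log W)/H$. Suppose that steering is bounded, meaning that the past changes the probability of any string of future measurements by at most a known constant factor. Costs may depend on the context arbitrarily. Then one strategy, told neither the tree nor its size, finds a policy whose expected average cost is within $\sqrt{L/T}$ of optimal if $\kappa\le1$, and within $(L^{\kappa}/T)^{1/(1+\kappa)}$ if $\kappa>1$. Without bounded steering, but with known bounds on $L$ and on the bias span, a strategy based on CTW has regret $L\,T^{(1+\kappa)/(2+\kappa)}$. When $e^H$ is an integer and $(\log T)^{c}\le L\le T$, we prove that the first two rates are optimal in both $L$ and $T$, and that the regret exponent of $T$ is optimal. In this setting an unknown tree is as cheap to control as a known one exactly when $W\le e^{H}$. All rates hold up to polylogarithmic factors for fixed alphabets. The strategies are not computationally efficient.
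\end{abstract}

\section{Introduction and Prior Work}

\subsection{Waveform Selection with Variable-Length Memory}
Classical waveform selection optimizes a model-based prediction of the next tracking error \cite{Kershaw}. This is of little help when clutter or an adaptive emitter responds to the past in an unknown way. Thornton, Buehrer, Dhillon and Martone \cite{Thornton} proposed to model such a scene by a context tree over past waveforms and measurements, and to learn it with CTW \cite{CTW}. Their work builds on the active Lempel-Ziv algorithm of Farias \emph{et al.} \cite{Farias}. Both papers give asymptotic guarantees. The authors of \cite{Thornton} identify sample efficiency as a principal limitation, and they advise keeping the waveform library small.

Two questions follow.
\begin{enumerate}
\item Does the time needed to control a scene scale with the number of its contexts, as the redundancy of CTW does?
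\item How small must the library be for this to happen?
\end{enumerate}

\subsection{Information-Theoretic Background}
For a source with $L$ contexts, CTW has redundancy $O(L\log T)$ without knowing the tree or its depth \cite{CTW,Willems}. Passive learning of variable-memory models is also well understood \cite{Ron}. One might therefore hope for an excess control cost of about $\sqrt{L/T}$. The obstacle is that a compressor sees every context that matters to it, whereas a radar sees only the contexts that its own waveforms produce. Without noise, a single deep context is a combination lock that takes exponential time to find, as in \cite{KAL}. Noise makes deep contexts rare under every policy, so that they matter less. This paper determines the balance between the two effects.

\subsection{Machine Learning Approaches}
Context trees have long been used in reinforcement learning \cite{McCallum,Veness}. Finite-time results on selecting a state representation \cite{Maillard} or a memory length \cite{Masoumian} grow with the number of candidate representations or exponentially with the memory length. General limits on model selection are given in \cite{Marinov}. Bounds based on coverability \cite{Xie} can exploit noise. Used directly, they multiply the description length $L$ by the number $(L/\varepsilon)^{\kappa}$ of relevant waveform strings, which leads to about $L(L/\varepsilon)^{\kappa}/\varepsilon^{2}$ samples for accuracy $\varepsilon$. A ratio of exploration cost to forgetting rate, similar to $\kappa$, appears in off-policy evaluation \cite{HuWager}. We know of no earlier matching bounds for the control of an unknown context tree in terms of its size.

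\subsection{Our Contributions}
We treat $W$, the measurement alphabet and $H$ as fixed, and suppress polylogarithmic factors. The lower bounds assume that $e^H$ is an integer and that $(\log T)^c\le L\le T$.
\begin{itemize}
\item \emph{A threshold on the library size.} Under bounded steering, the number of steps needed to find an $\varepsilon$-optimal policy is
\[
L/\varepsilon^{2}\quad\text{if }W\le e^{H},\qquad\qquad L^{\kappa}/\varepsilon^{1+\kappa}\quad\text{if }W>e^{H}
\]
(Theorems \ref{th:main} and \ref{th:lower}). The first quantity is necessary even when the tree is known. One strategy attains these rates for all $L$ and $\varepsilon$ at once.

\item \emph{The regret exponent.} For all noisy tree scenes, with known bounds on $L$ and on the bias span, the optimal exponent of $T$ in the regret is $(1+\kappa)/(2+\kappa)$ (Theorems \ref{th:regret} and \ref{th:lower}). It always exceeds $1/2$. Under bounded steering with $\kappa\ge1$, we also obtain the optimal exponent of $L$ (Corollary \ref{co:etc}).

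\item \emph{A search by random feedback rules.} A random rule that reacts to the measurements agrees with an unknown good policy along a branching process with about $e^H/W$ offspring per step. The threshold is the critical point of this process. Contexts found by one round of rules guide the next round, so the tree is recovered without trying all waveform strings.
\end{itemize}
We borrow the balanced sampling rule from extensive-form games \cite{Bai} and the second-moment method from percolation on trees \cite{Lyons}. Section \ref{se:regret} combines confidence sets built from an online predictor \cite{Abbasi} with the potential argument of \cite{Xie}.

\subsection{Notation}
Logarithms are natural. The letters $C,c$ denote positive constants that depend only on the alphabet sizes and $H$. We write $a\lesssim b$ if $a\le C(\Lambda\log T)^{c}\,b$, where $\Lambda$ is the steering factor defined below. In Sections \ref{se:regret} and \ref{se:lower} the factor $\Lambda$ is omitted from this convention. The span of a function is its maximum minus its minimum.

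\section{Problem Formulation}

\subsection{Scene Model}
At step $t$ the radar transmits $w_t\in\mathcal W$ and receives an \emph{outcome}, consisting of a measurement $y_t\in\mathcal Y$ and a cost $g_t\in\{0,1\}$. A cost in $[0,1]$ is brought to this form by tossing a coin with that bias. Put $W=|\mathcal W|\ge2$ and $Y=|\mathcal Y|$. We call $z_t=(w_t,y_t)$ a \emph{pair}. The \emph{history} is the sequence of past pairs, extended to the left by an arbitrary known prehistory. The scene is never reset.

\begin{Def}[Tree scene]
A context tree is a finite set of strings of pairs, closed under deleting the oldest pair, in which each node has either none or all of its $WY$ one-pair extensions into the past. Every history ends with exactly one leaf. A scene $P$ assigns a law of the outcome to each leaf and waveform. Its depth is unrestricted.
\end{Def}

A tree with $L$ leaves has fewer than $L$ internal nodes.

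\begin{assum}[Noise]\label{as:noise}
Given any history and waveform, each measurement value has probability at most $p=e^{-H}$, where $H>0$.
\end{assum}

Throughout, $\kappa=(\log W)/H$ and $r=\max\{1,\kappa\}$.

\begin{Def}[Steering factor]
A scene has steering factor at most $\Lambda$ if, for every finite waveform string, the probability of any measurement string after one history is at most $\Lambda$ times its probability after any other history.
\end{Def}

For example, suppose that the measurement law has memory $U$, and that a change of context alters its probabilities by at most a factor $1+\eta$. Then $\Lambda\le(1+\eta)^U$. The costs may still react to contexts of any depth.

\subsection{Performance Criteria}
A \emph{policy} maps histories to waveforms. Let $\lambda(\pi)$ be the limit superior of its expected average cost, for the worst starting history, and let $\lambda^*=\inf_\pi\lambda(\pi)$. A learning \emph{strategy} may also randomize and use the observed costs. If it outputs a policy $\hat\pi$ after $T$ steps, its \emph{excess cost} is $\E\lambda(\hat\pi)-\lambda^*$. Its \emph{regret} is $\E\sum_{t\le T}g_t-T\lambda^*$.

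\begin{assum}[Bounded span]\label{as:span}
There is a function $h$ of the history, of span at most $B$, such that for every history $x$
\begin{equation}\label{eq:bellman}
\lambda^*+h(x)=\min_w\E\big[g+h(xz)\mid x,w\big].
\end{equation}
\end{assum}

Call a string \emph{open} if it is empty or occurs as a consecutive block in an internal node. The \emph{state} of a history is its longest open suffix. This is a form of the finite-state closure of a tree \cite{Martin}.

\begin{lemma}\label{le:state}
Let a scene have at most $L$ leaves and satisfy Assumption \ref{as:noise}.
\begin{enumerate}
\item[(a)] The law of the future depends on the history only through its state. There are at most $L$ open strings of each length. Hence, under any strategy and after any history, the next $D$ pairs form an open string with probability at most $Lp^D$. If they do not, they determine the new state.
\item[(b)] Suppose that the steering factor is at most $\Lambda$ and that $Lp^D\le1/(2\Lambda)$. Then Assumption \ref{as:span} holds with $B=2\Lambda D$. After $kD$ transmissions of a fixed waveform, the laws of the state from any two histories are within $(1-1/(2\Lambda))^k$ in total variation.
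\end{enumerate}
\end{lemma}

\begin{proof}
(a) Suffixes of internal nodes are internal. Thus each nonempty open string is a prefix of an internal node, which gives the count. The leaf and the state of a history are determined by its open suffixes. If an open suffix of a future history reaches back into the present one, the part lying in the present history is open, and so is a suffix of the present state. The last claim holds because suffixes of open strings are open.

(b) Apply the same feedback rule for $D$ steps after two histories $x$ and $x'$. The two laws of the new pairs have common mass at least $1/\Lambda$, of which at most $Lp^D$ lies on open strings. The two runs can therefore be coupled to reach the same state with probability at least $1/(2\Lambda)$. Repeating this proves the second claim.

For the first claim, let $V$ be an optimal discounted cost. From $x$, imitate for $D$ steps the policy that is optimal from $x'$, and then act optimally. The coupling gives $V(x)-V(x')\le D+(1-1/(2\Lambda))\operatorname{span}V$, so $\operatorname{span}V\le2\Lambda D$. There are finitely many states. Letting the discount factor tend to one along a subsequence yields \eqref{eq:bellman}.
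\end{proof}

\section{Universal Waveform Selection Approach}

This section assumes that the steering factor is at most a known $\Lambda$. Fix a large integer $N\ge\Lambda$, and put
\[
D=\lceil 4\log N/H\rceil,\qquad \ell=C_0\log N,
\]
where $C_0$ is a large constant. Scenes with more than $N$ leaves will satisfy our bounds trivially, so assume $L\le N$. Then $Np^D\le N^{-3}$, and Lemma \ref{le:state}(b) applies.

\subsection{Probing the Scene}

\begin{Def}[Words and probes]
A \emph{word} of depth $d$ is a string $v=z_1\cdots z_d\,w$ of $d$ pairs and one waveform. Its \emph{parent} $v^-$ is obtained by deleting $z_1$. Its \emph{suffixes} are $v$, its parent, the parent of that, and so on. Its \emph{prefixes} are the words with which it begins. A \emph{probe} $\tau$ of depth $d$ assigns a waveform to every measurement string of length at most $d$. We write $v\in\tau$ if $\tau$ prescribes the waveforms of $v$ in response to the measurements of $v$.
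\end{Def}

A \emph{block} sends a fixed waveform $w^0$ for $D\lceil8\Lambda\log N\rceil$ steps and then runs a probe. Consider the law of the state after this pause when it starts from one fixed history. By Lemma \ref{le:state}(b), the state after every pause is within $N^{-4}$ of that law, whatever happened before. We will use at most $N^2$ blocks. At a cost of $N^{-2}$ in probability, we therefore assume that the probes start independently from that law.

Let $\mu(v)$ be the probability that a probe containing $v$ produces $v$. Let $f(v)$ be the conditional law of the outcome that follows. Neither depends on the probe. If $\mu(v)=0$, let $f(v)$ be the outcome law at any history ending with the pairs of $v$. We use three facts.
\begin{itemize}
\item[(F1)] For $u\in\tau$, the words of $\tau$ that extend $u$ by $t$ pairs have total weight $\mu(u)$, and each has weight at most $p^t\mu(u)$.
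\item[(F2)] After any history, a probe containing $v$ produces it with probability at most $\Lambda\mu(v)$. In particular, $\mu(v)\le\Lambda\mu(v^-)$.
\item[(F3)] If the pairs of $v$ do not form an internal node, then $f(v)$ is the outcome law of the corresponding leaf.
\end{itemize}
Put $\delta(v)=\|f(v)-f(v^-)\|_1$, and call $v$ \emph{genuine} if $\delta(v)>0$. By (F3), the pairs of a genuine word form a node of the tree. So there are at most $2LW$ genuine words. For a nonnegative function $\phi$ on words, define
\[
\|\phi\|_d=\max_\tau\sum_{v\in\tau\text{ of depth }d}\mu(v)\phi(v).
\]
The aim is to find so many genuine words that the others are negligible in this norm.

\begin{Def}[Test]
To test a probe $\tau$ of depth $d\ge1$ with batch size $n$, run $n$ blocks with $\tau$. For each $y\in\mathcal Y$, also run $n$ blocks with the continuation of $\tau$ after a first measurement $y$. These continuations contain the parents of the depth-$d$ words of $\tau$. \emph{Flag} such a word $v$ if it was seen $n_1\ge1$ times, its parent was seen $n_2\ge1$ times, and their empirical outcome laws differ by more than $\ell/\sqrt{n_1}+\ell/\sqrt{n_2}$ in $\|\cdot\|_1$.
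\end{Def}

\begin{Def}[Guided design]
Let $b$ be nonnegative weights on the words of depth $i$. For a shorter string $s$, let $b(s)$ be the total weight of the words beginning with $s$. The design guided by $b$ draws a probe from its root downward. After a string $s$ of at most $i$ pairs, it chooses $w$ with probability $b(sw)/b(s)$. If $b(s)=0$, or if $s$ is longer, it chooses uniformly. Choices at different measurement strings use independent randomness. We write $a(v)$ for the probability that the probe contains $v$.
\end{Def}

\begin{lemma}\label{le:design}
For every probe $\tau^*$,
\begin{equation}\label{eq:balance}
\sum_{u\in\tau^*:\,b(u)>0}\frac{b(u)}{a(u)}\le\sum_u b(u),
\end{equation}
where both sums run over words of depth $i$. If $v,v'\in\tau^*$ have longest common prefix $u$ and $a(u)>0$, the random probe contains both with probability $a(v)a(v')/a(u)$.
\end{lemma}

\begin{proof}
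Let $\Phi(s)$ be the left side of \eqref{eq:balance} restricted to words beginning with the string of pairs $s$, with inclusion probabilities conditioned on $s$. Suppose that $\tau^*$ answers $s$ with $w$. If $b(sw)=0$, then $\Phi(s)=0$. Otherwise, backward induction on the length of $s$ gives $\Phi(s)\le\frac{b(s)}{b(sw)}\,b(sw)=b(s)$. Take $s$ empty. For the second claim, note that beyond $u$ the two words depend on disjoint sets of choices.
\end{proof}

\subsection{The Algorithm}
Suppose that each word of depth at most $D$ is given an outcome law $\hat f(v)$. A probe $\tau$ of depth $D$ then generates a law $\hat\mu_\tau$ of $D$ measurements and one final outcome. Let $\mu_\tau$ be the law generated by $f$, which is the true law in a block. Let $\mu'_\tau$ and $f'$ be the corresponding objects for another scene $P'$.

\begin{algorithm}[t]
\caption{Waveform Selection by Guided Probing}\label{alg}
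\textbf{Input} $N$, $H$, $\Lambda$. Set $F\leftarrow$ all words of depth $0$\;
\For{$d=1,\dots,D$, each power of two $n\le N$, and $\lceil\ell\rceil$ repetitions (one \emph{search})}{
$R\leftarrow\lceil N/n\rceil$\;
\For{rounds $i=0,\dots,d$}{
Draw $R$ probes of depth $d$ from the design guided by $b_{i-1}$ (uniformly if $i=0$), with inclusion probabilities $a_i$\;
Test each probe with batch size $n$, and add the flagged words to $F$\;
For each word $u$ of depth $i$, set $b_i(u)\leftarrow\frac1R\sum_{\tau}\ \sum_{v\text{ flagged in }\tau,\ v\text{ extends }u}1/a_i(v)$\;
}}
\For{$d=0,\dots,D$}{
Run $N$ blocks, each with a fresh probe from the design guided by the indicator of the depth-$d$ words in $F$. Let $\hat f$ be the empirical outcome law of each such word (arbitrary if unseen)\;
}
Give every other word the estimate of its longest suffix in $F$\;
Among scenes with at most $N$ leaves, Assumption \ref{as:noise} and steering factor at most $\Lambda$, choose $P'$ minimizing $\max_\tau\TV(\mu'_\tau,\hat\mu_\tau)$ to within $1/N$\;
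\textbf{Output} a policy $\hat\pi$ attaining the minimum in \eqref{eq:bellman} for $P'$\;
\end{algorithm}

Algorithm \ref{alg} takes at most $CN(\Lambda\log N)^c$ steps. Given $T$, we take the largest $N$ that fits, so that $T\lesssim N$. The algorithm uses neither $L$ nor the depth of the tree.

\subsection{Finite-Time Analysis}
Define $\varepsilon$ by
\begin{equation}\label{eq:eps}
N=64\Lambda\ell^2\,(L/\varepsilon)^{r}/\varepsilon,
\end{equation}
and assume $\varepsilon\le1$. All union bounds below involve $N^{O(1)}$ events. For large $C_0$, the statements made ``with high probability'' therefore hold together with probability $1-O(1/N)$.

\begin{lemma}[Recovery of the tree]\label{le:search}
With high probability, every flagged word is genuine, and $\|\delta\,\mathbf 1_{F^c}\|_d\lesssim\varepsilon$ for $1\le d\le D$.
\end{lemma}

\begin{proof}
\emph{Step 1: tests.} By the Hoeffding and Chernoff bounds, two things hold with high probability. Every empirical law based on $k$ samples is within $\ell/\sqrt k$ of the truth. Every count with mean at least $\ell$ is at least half its mean. Thus only genuine words are flagged.

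Fix $d$. Words with $\delta\le2\varepsilon$ contribute at most $2\varepsilon$ to the norm. Genuine words with $\mu\delta\le4\varepsilon/L$ contribute at most $8W\varepsilon$. The remaining words fall into $O(\log^2N)$ dyadic classes
\[
S=\{v\text{ of depth }d:\ \omega<\mu(v)\le2\omega,\ \gamma<\delta(v)\le2\gamma\},\qquad \varepsilon<\gamma\le1,\quad\gamma\omega>\varepsilon/L.
\]
Fix a class. Let $n$ be the least power of two that is at least $32\Lambda\ell^2/(\gamma^2\omega)$. By \eqref{eq:eps}, $n\le N$. Also $R\gtrsim N\gamma^2\omega$.

Consider a test of batch size $n$ and a word of $S$ in the tested probe. By (F2), the word and its parent are each seen at least $16\ell^2/\gamma^2$ times. Both error radii are then at most $\gamma/4$, so the word is flagged.

\emph{Step 2: total weight.} In each round, $\sum_ub_i(u)$ is at most $R^{-1}\sum_\tau\sum_{v\in\tau\text{ genuine}}1/a_i(v)$. This quantity has conditional mean at most $2LW$. By Markov's inequality, it is at most $4(D+1)LW$ in all rounds of a search with probability at least $1/2$. With high probability, at least one repetition with parameters $(d,n)$ therefore satisfies
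\begin{equation}\label{eq:total}
\textstyle\sum_ub_i(u)\lesssim L\qquad(0\le i\le d).
\end{equation}

\emph{Step 3: one round.} For a word $u$ of depth $i\le d$, let $m(u)$ be the largest number of words of $S$ that extend $u$ and lie in a single probe. By (F1), $m(u)\le\mu(u)/\omega$. Suppose that $m(u)>0$ and $a_i(u)>0$, and fix a set $S_u$ of words attaining $m(u)$. For a random probe $\tau$ of round $i$, put
\[
X=\sum_{v\in S_u}\frac{\mathbf 1\{v\in\tau\}}{a_i(v)},\qquad\text{so that}\qquad \E X=m(u).
\]
The design is uniform beyond $u$. If $u_t$ is the prefix of $v\in S_u$ that extends $u$ by $t$ pairs, then $a_i(u_t)=a_i(u)W^{-t}$. At most $\mu(u)p^t/\omega$ words of $S_u$ extend $u_t$. Moreover $p^t>\omega$, which gives $(Wp)^t\le\omega^{1-r}$. By Lemma \ref{le:design},
\begin{equation}\label{eq:second}
\E X^2\le m(u)\sum_t\frac{W^t}{a_i(u)}\cdot\frac{\mu(u)p^t}{\omega}\le\frac{(D+1)\,\omega^{1-r}\,m(u)\,\mu(u)}{\omega\,a_i(u)}.
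\end{equation}
This is where the threshold enters: for $Wp\le1$, the terms of the sum do not grow.

The mean of $R$ independent copies of a nonnegative variable $X$ falls below $\E X/2$ with probability at most $\exp(-R(\E X)^2/(8\E X^2))$ \cite{Maurer}. By Step 1, $b_i(u)$ is at least this mean. Hence, with high probability, in all searches with parameters $(d,n)$ and for all $u$,
\begin{equation}\label{eq:miss}
b_i(u)<\frac{m(u)}2\quad\Longrightarrow\quad\omega\,m(u)\le\frac{\ell(D+1)\,\omega^{1-r}}{R}\cdot\frac{\mu(u)}{a_i(u)}.
\end{equation}

\emph{Step 4: summing the losses.} Work in a search satisfying \eqref{eq:total}. Call a prefix $u$ of a word of $S$ \emph{dense} if $\omega m(u)\ge(\varepsilon/\gamma)\mu(u)$. Call it \emph{good} if it is dense and $b_i(u)\ge m(u)/2$, where $i$ is its depth. A good word of depth $d$ has $b_d>0$, so it has been flagged.

Fix any probe $\tau^*$. Each unflagged word of $S\cap\tau^*$ has a shortest prefix $u$ that is not good. The words of $S\cap\tau^*$ extending $u$ weigh at most $2\omega m(u)$. We sum $\omega m(u)$ over these prefixes at a given depth $i$.

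By (F1), the prefixes that are not dense contribute at most $\varepsilon/\gamma$. To the dense ones we apply \eqref{eq:miss}, so we must bound $\sum_u\mu(u)/a_i(u)$. For $i=0$ this sum is at most $W$. For $i\ge1$, the prefix $u'$ of $u$ of depth $i-1$ is good, and $a_i(u)=a_i(u')/W$. By (F1), goodness, \eqref{eq:balance} and \eqref{eq:total},
\[
\sum_u\frac{\mu(u)}{a_i(u)}\le W\sum_{u'}\frac{\mu(u')}{a_i(u')}\le\frac{2W\gamma\omega}{\varepsilon}\sum_{u'}\frac{b_{i-1}(u')}{a_i(u')}\lesssim\frac{\gamma\omega L}{\varepsilon}.
\]
Since $\gamma\omega L/\varepsilon>1$, this bound also covers $i=0$. Now sum over $i$ and multiply by $\delta\le2\gamma$. The class contributes to the norm at most
\[
\lesssim\ \varepsilon+\gamma\cdot\frac{\omega^{1-r}}{N\gamma^2\omega}\cdot\frac{\gamma\omega L}{\varepsilon}
\ =\ \varepsilon+\frac{L\,\omega^{1-r}}{N\varepsilon}\ \le\ \varepsilon+\frac{(L/\varepsilon)^r}{N}\ \le\ 2\varepsilon,
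\]
by $\omega>\varepsilon/L$ and \eqref{eq:eps}. The bound is uniform in $\tau^*$. Summing over the classes finishes the proof.
\end{proof}

\begin{theorem}[Excess cost]\label{th:main}
For every $L$, and every scene with at most $L$ leaves that satisfies Assumption \ref{as:noise} and has steering factor at most $\Lambda$, Algorithm \ref{alg} run for $T$ steps has excess cost
\[
\lesssim\ (L^{r}/T)^{1/(1+r)},\qquad r=\max\{1,(\log W)/H\}.
\]
\end{theorem}

\begin{proof}
The claim is trivial if $T$ does not allow a large $N\ge\Lambda$, or if $\varepsilon>1$ in \eqref{eq:eps}. Otherwise it suffices to prove the bound $\lesssim\varepsilon$. The failure probability $O(1/N)$ is negligible, since $\varepsilon\ge N^{-1/2}$.

\emph{Estimation.} In the second loop, a word $v\in F$ is seen a binomial number of times, with mean $Na(v)\mu(v)$. With high probability, its error $e(v)=\|\hat f(v)-f(v)\|_1$ is therefore $\lesssim(Na(v)\mu(v))^{-1/2}$. By Cauchy--Schwarz and \eqref{eq:balance},
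\[
\|e\,\mathbf 1_F\|_d\lesssim\max_\tau\Big(\frac1N\sum_{v\in F\cap\tau\text{ of depth }d}\frac1{a(v)}\Big)^{1/2}\le\sqrt{|F|/N}\lesssim\varepsilon.
\]
For an arbitrary word $v$, telescoping shows that $e(v)$ is at most the sum of $e\mathbf 1_F+\delta\mathbf 1_{F^c}$ over the suffixes of $v$. Condition on the history at which a suffix begins. The rest of the probe is again a probe, so (F2) and Lemma \ref{le:search} give $\|e\|_d\lesssim\varepsilon$ for all $d\le D$. By the chain rule for total variation, $\max_\tau\TV(\mu_\tau,\hat\mu_\tau)\lesssim\varepsilon$.

\emph{Selection.} The true scene is eligible in the choice of $P'$. Hence $\max_\tau\TV(\mu_\tau,\mu'_\tau)\lesssim\varepsilon$. For any two joint laws, the mean total variation between their conditionals is at most twice the total variation between the laws. Thus $\|\TV(f,f')\|_D\lesssim\varepsilon$.

Now run any policy in the true scene, and let $\Delta_t$ be the total variation between the outcome laws of $P$ and $P'$ at step $t>D$. Given the history at step $t-D$, the policy acts as a probe. The last $D$ pairs form an internal node of either tree with probability at most $2Np^D$. Otherwise (F3) applies to both scenes. By (F2),
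\[
\E\Delta_t\le\Lambda\|\TV(f,f')\|_D+2Np^D\lesssim\varepsilon.
\]

\emph{Control.} By Lemma \ref{le:state}, $P'$ has a solution $(\lambda',h')$ of \eqref{eq:bellman} with span at most $B=2\Lambda D$. Write $x_t$ for the history before step $t$. In the true scene, every policy satisfies
\[
\E[g_t+h'(x_{t+1})-h'(x_t)]\ge\lambda'-(B+1)\E\Delta_t,
\]
and $\hat\pi$ satisfies
\begin{equation}\label{eq:sim}
\E[g_t+h'(x_{t+1})-h'(x_t)]\le\lambda'+(B+1)\E\Delta_t.
\end{equation}
Averaging over $t$ gives $\lambda'-\lambda^*\lesssim\varepsilon$ and $\lambda(\hat\pi)-\lambda'\lesssim\varepsilon$.
\end{proof}

\begin{remark}
If the tree is known, the searches can be skipped and $F$ taken to be all words of depth at most $D$ whose pairs form a node. The same proof then gives $\sqrt{L/T}$ for every $\kappa$.
\end{remark}

\begin{corollary}\label{co:etc}
Under the assumptions of Theorem \ref{th:main}, if $\kappa\ge1$ and $L$ is known, regret $\lesssim(L^{\kappa}T^{1+\kappa})^{1/(2+\kappa)}$ is achievable.
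\end{corollary}

\begin{proof}
Let $T_0$ be the stated quantity, and assume $T_0<T$. Run Algorithm \ref{alg} for $\lfloor T_0\rfloor$ steps and then follow $\hat\pi$. Summing \eqref{eq:sim} shows that the regret is $\lesssim T_0+T(L^\kappa/T_0)^{1/(1+\kappa)}=2T_0$.
\end{proof}

\section{Regret in General Reactive Scenes}\label{se:regret}

We now drop the bound on steering, so the radar's past may govern its measurements in any way that Assumptions \ref{as:noise} and \ref{as:span} allow. Let $\mathcal S$ be the class of scenes with at most $L$ leaves that satisfy these two assumptions.

Let $Q$ be the CTW predictor. It mixes all finite trees with weights proportional to $2^{-\text{number of nodes}}$, and uses a Krichevsky--Trofimov estimator for each leaf and waveform. The weights are summable, with sum at most one. Each estimator has pointwise redundancy $O(\log T)$ \cite{KT}. Hence, as in \cite{CTW,Willems}, every scene in $\mathcal S$ gives every outcome sequence of length at most $T$ at most $\exp(CL\log T)$ times its probability under $Q$.

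Write $\rho_t(P',P'')$ for the Euclidean distance between the square roots of the two predicted outcome laws at step $t$. It lies between the total variation and $\sqrt2$. Put $\beta=C_1L\log T$, with $C_1$ a large constant.

The strategy works in phases. At the start of a phase, it considers the scenes $P'\in\mathcal S$ for which the sum of $\rho_t(P',Q)^2$ over all earlier steps is at most $\beta$. It picks one whose optimal average cost is within $1/T$ of the smallest, or any scene of $\mathcal S$ if none qualifies. It follows the policy given by \eqref{eq:bellman} for $P'$ until the sum of $\rho_t(P',Q)^2$ within the phase reaches $4\beta$.

\begin{theorem}[Regret]\label{th:regret}
Given $L$, $B$, $H$ and $T$, this strategy has regret $\lesssim(B+1)\,L\,T^{(1+\kappa)/(2+\kappa)}$ in every scene $P\in\mathcal S$.
\end{theorem}

\begin{proof}
We may assume $L\le T$. Put $D=\lceil\log T/((2+\kappa)H)\rceil$, and take $C_1$ so large that $\beta\ge8D$.

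\emph{Step 1: reduction to prediction errors.} The square root of the likelihood ratio of $Q$ to $P$, multiplied by $\exp(\frac12\sum_t\rho_t(P,Q)^2)$, is a nonnegative supermartingale. By the redundancy bound, $\sum_{t\le T}\rho_t(P,Q)^2\le\beta$ with probability at least $1-1/T$. On this event the true scene always qualifies, so each chosen scene has optimal cost at most $\lambda^*+1/T$.

Let $P_t$ be the scene in force at step $t$. Put $G=\sum_t\rho_t(P_t,P)$, and let $K$ be the number of phases. On the same event, the triangle inequality gives
\begin{equation}\label{eq:fit}
\sum_{s\le t}\rho_s(P_t,P)^2\le12\beta\quad\text{for all }t.
\end{equation}
It also shows that each completed phase adds at least $\beta$ to $\sum_t\rho_t(P_t,P)^2$. Hence $K\le1+\sqrt2\,G/\beta$. Apply \eqref{eq:bellman} for $P_t$ and telescope within phases. The regret is at most $(B+1)\E G+B\,\E K+O(1)$, so it remains to bound $\E G$.

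\emph{Step 2: an envelope.} Call a step $t>2D$ \emph{regular} if the $D$ pairs before step $t-D$ do not form an open string of $P$. For a word $v$ of depth at most $D$, let $\alpha_t(v)$ be the probability that $v$ ends at step $t$, given the data before step $t-D$. Set $\alpha_t(v)=0$ if $t$ is not regular.

For regular $t$, the state at step $t-D$ is one of at most $LD$ strings. For each such state and each of the $W^{D+1}$ waveform strings, the probabilities of the measurement strings sum to one. Adding these probabilities over the states gives numbers $\bar\alpha(v)\le1$ with
\[
\alpha_t(v)\le\bar\alpha(v),\qquad\sum_v\bar\alpha(v)\le(D+1)LD\,W^{D+1}.
\]
Put $A_t(v)=\bar\alpha(v)+\sum_{s\le t}\alpha_s(v)$. Comparison with an integral gives
\begin{equation}\label{eq:pot}
\sum_v\sum_t\frac{\alpha_t(v)^2}{A_t(v)}\le\log(T+1)\sum_v\bar\alpha(v)\lesssim LW^D.
\end{equation}

\emph{Step 3: errors on the leaves.} Let $\mathcal V_t$ consist of the leaves of depth at most $D$ in the union of the trees of $P$ and $P_{t-D}$, each followed by a waveform. This set has at most $2LW$ words, and it is determined before step $t-D$. On each $v\in\mathcal V_t$, the distance $\rho$ between these two scenes has a constant value $\phi_t(v)$.

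Split the steps by their residue modulo $D+1$, and apply the martingale Chernoff bound to each class. With probability $1-1/T$, for all $v$ and $t$, the quantity $A_t(v)$ is at most $CD\log T$ plus twice the number of occurrences of $v$ up to step $t-D$. By \eqref{eq:fit},
\[
\sum_{v\in\mathcal V_t}A_t(v)\phi_t(v)^2\lesssim L.
\]
Together with \eqref{eq:pot} and Cauchy--Schwarz, this yields
\[
\sum_t\sum_{v\in\mathcal V_t}\alpha_t(v)\phi_t(v)\lesssim L\sqrt{TW^D}.
\]

A step $t>2D$ is irregular, or matches no word of $\mathcal V_t$, with probability at most $3Lp^D$. Also, $P_t\ne P_{t-D}$ for at most $DK$ steps. Therefore
\[
\E G\le\sqrt2\,D\,\E K+C(\log T)^c\big(L\sqrt{TW^D}+TLp^D\big).
\]
Since $\E K\le2+\sqrt2\,\E G/\beta$ and $\beta\ge8D$, the first term on the right can be absorbed. Our choice of $D$ makes both remaining terms $\lesssim LT^{(1+\kappa)/(2+\kappa)}$.
\end{proof}

\section{Waveform Library Design}\label{se:lower}

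We now show that the dependence on the library size is intrinsic. The hard scenes have independent, uniformly distributed measurements. Their steering factor is $1$, and by Lemma \ref{le:state} they satisfy Assumption \ref{as:span} with $B=O(\log L)$.

\begin{theorem}[Converse]\label{th:lower}
Let $M=e^H$ be an integer with $2\le M\le Y$. There is a constant $c_0$ such that the following holds for all large $T$ and $(\log T)^{c_0}\le L\le T$. Over the scenes with at most $L$ leaves whose measurements are independent and uniform on $M$ values, every strategy has
\begin{enumerate}
\item[(a)] worst-case excess cost $\gtrsim\min\{1,(L^r/T)^{1/(1+r)}\}$, and
\item[(b)] worst-case regret $\gtrsim\min\{T,(L^\kappa T^{1+\kappa})^{1/(2+\kappa)}\}$.
\end{enumerate}
The bound $\sqrt{L/T}$ on the excess cost holds even for a known tree.
\end{theorem}

\begin{proof}
Label the measurement values $0,\dots,M-1$, and fix two waveforms $w^0\ne w^1$. Policies do not see costs, and measurements here carry no information. So the law of the pairs under an output policy is the same in all the scenes below.

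\emph{A known tree.} Let $d\ge2$ be the largest integer with $WYM^d\le L$. Give each measurement string $\sigma$ of length $d$ an independent fair sign $s_\sigma$. Suppose that the last $d$ waveforms are $w^1,w^0,\dots,w^0$ and the last $d$ measurements are $\sigma$. The mean cost is then $\frac12-\gamma s_\sigma$ for $w^0$ and $\frac12+\gamma s_\sigma$ for every other waveform, where $\gamma\le1/4$. In all other contexts it is $\frac12$.

A radar that knows the signs can send this pattern and then the better waveform, in cycles of $d+1$ steps. It gains $\gamma/(d+1)$ per step over $\frac12$. The context belonging to $\sigma$ has frequency at most $M^{-d}$ under any policy. Hence the expected gain of the output policy is at most
\[
\gamma M^{-d}\sum_\sigma\E\big|\E[s_\sigma\mid\text{data}]\big|.
\]
Each summand is the total variation between the laws of the data under the two values of $s_\sigma$. By Pinsker's inequality, it is at most $C\gamma$ times the square root of the mean number of visits to that context. The visits total at most $T$, so the gain is at most $C\gamma^2\sqrt{T/M^d}$. Take $\gamma=c\sqrt{M^d/T}/(d+1)$ with $c$ small. The excess cost is then at least $\gamma/(2(d+1))\gtrsim\sqrt{L/T}$. This proves (a) for $\kappa\le1$.

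\emph{A hidden lock.} Let $d$ be of order $\log T$, to be chosen below, and put $j=\lceil\log_M2d\rceil$. In the \emph{null scene} the mean cost is $\frac12$, with one exception: after $j$ consecutive measurements equal to $1$, every waveform other than $w^0$ costs $1$.

Call a measurement string of length $d$ \emph{admissible} if $j$ consecutive ones occur at its end and nowhere else. A union bound shows that the number $J$ of admissible strings is at least $M^{d-j-1}/2\ge M^d/(4dM^2)$. Put
\[
k=\big\lfloor\min\{L,T^{1/\kappa}\}/(\log T)^{c_1}\big\rfloor
\]
with $c_1$ large, and then take $c_0$ larger. Both choices of $d$ below give $1\le k\le J$.

The \emph{secret} consists of a uniform waveform string $\xi$ of length $d$ and a uniform set $\mathcal A$ of $k$ admissible strings. A step is a \emph{trial} if $w^1$ is sent after an admissible string. A trial is a \emph{hit} if that string lies in $\mathcal A$ and the preceding $d$ waveforms are $\xi$. The \emph{locked scene} differs from the null scene only in that hits cost $0$. Both trees have at most $WY(W^j+kd)\le L$ leaves. Put
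\[
q=k/M^d,\qquad\theta=\frac{k}{W^dJ}\le\frac{4dM^2q}{W^d}.
\]

An informed radar works in cycles of $d+1$ steps. If the latest measurement is not $1$, it sends $\xi$ for as long as the measurements follow a string of $\mathcal A$. It sends $w^1$ if such a string is completed. At all other times it sends $w^0$. It never incurs the exceptional cost $1$, so in the locked scene
\begin{equation}\label{eq:gain}
\lambda^*\le\frac12-\frac{q}{4(d+1)}.
\end{equation}
For every strategy, a step is a hit with probability at most $q$, given the past $d$ steps earlier.

Couple the runs in the two scenes so that they agree until the first hit. The null run is independent of the secret, and each of its trials is a hit with probability $\theta$. The probability $\eta$ of any hit during the $T$ steps therefore satisfies
\begin{equation}\label{eq:hit}
\eta\le\theta\,\E_{\text{null}}[\text{number of trials}].
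\end{equation}

\emph{Proof of (a) for $\kappa>1$.} Let $d$ be least with $(WM)^d\ge Tk(\log T)^3$. For large $T$, we have $\eta\le\theta T\le1/(8(d+1))$ and $\theta\le q/(8(d+1))$. If no hit occurs, the output is that of the null run. The long-run frequency of hits of that policy, averaged over the secret, is at most $\theta$. If a hit occurs, the frequency is at most $q$. The expected gain over $\frac12$ is thus at most $(\theta+\eta q)/2\le q/(8(d+1))$. By \eqref{eq:gain}, the excess cost is at least $q/(8(d+1))\gtrsim(k^\kappa/T)^{1/(1+\kappa)}$.

\emph{Proof of (b).} Let $d$ be least with $(WM^2)^d\ge Tk^2$. Then $Tq\ge c\,(k^\kappa T^{1+\kappa})^{1/(2+\kappa)}\ge d+1$ and $1/\theta\gtrsim Tq$.

Each trial adds $\frac12$ to the regret in the null scene. If $\eta>1/(8(d+1))$, then \eqref{eq:hit} shows that this regret is at least $1/(16(d+1)\theta)\gtrsim Tq$. Otherwise the expected number of hits is at most $\eta(d+1+Tq)\le Tq/(4(d+1))$. Each hit saves $\frac12$. By \eqref{eq:gain}, the mean regret in the locked scene is then at least $Tq/(8(d+1))$.
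\end{proof}

Theorems \ref{th:main} and \ref{th:lower} turn the advice to keep the library small into a criterion. Under bounded steering, a library of up to $e^H$ waveforms keeps the learning time linear in the number of contexts. Any larger library makes it superlinear in the worst case.

\begin{remark}
The bound on steering cannot simply be dropped from Theorem \ref{th:main}. Let $Y\ge MW$, and let each measurement consist of a fresh uniform symbol together with a copy of the waveform sent $t_0$ steps earlier. Take $t_0$ largest with $(WY)^{t_0}\le L/2$, and build the lock on the fresh symbols. A context of depth $d\ge t_0$ now records $d+t_0$ waveforms, so the secret can be lengthened and $\theta$ is divided by $W^{t_0}$. For $\kappa\ge1$ and $T\ge L^{\kappa+2}$, the argument for (a) then gives excess cost $\gtrsim(L^\kappa W^{t_0}/T)^{1/(1+\kappa)}$. This exceeds the rate of Theorem \ref{th:main} by a power of $L$.
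\end{remark}

\section{Conclusion and Future Directions}

For noisy tree scenes with bounded steering, the guarantee that CTW gives for prediction has a counterpart for control when $\log W\le H$. The excess cost is then the square root of the per-step redundancy, up to polylogarithmic factors, and the tree need not be known. Above this threshold the rate is polynomially worse, and we have determined it. When the cost of exploring is counted as well, the worst-case regret exponent is $(1+\kappa)/(2+\kappa)$ for all noisy tree scenes of bounded span. The lower bounds require $e^H$ to be an integer and the tree to have at least polylogarithmically many leaves. They concern worst cases at a given horizon, and not the asymptotics of one fixed scene.

Several questions remain. We have not determined the exponent of $L$ in the regret when $\kappa<1$, nor in either criterion when steering is unbounded. The searches of Algorithm \ref{alg} run in polynomial time, but its choice of $P'$ and the planning in Section \ref{se:regret} are optimizations over classes of scenes for which we give no efficient method. Finally, we have assumed that the observed process is exactly a tree scene. An extension to scenes that are only approximated by small trees would bring the threshold closer to measured radar data.

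\end{document}
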